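# Stratified Metaprograms for Team Defeat

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maher's metaprogram for the defeasible logic $DL(\partial_{||})$ is stratified under individual defeat, but not under team defeat. We ask for which classes of propositional theories, stored as databases without a built-in order, team defeat can be executed by a single stratified Datalog$^\neg$ program. The answer depends on induced matchings in the priorities between conflicting rules. If these matchings have at most $k$ edges, then three strata and $k+3$ variables per clause suffice, although teams may be arbitrarily large. At least $k$ variables are necessary, even with any number of strata, aggregates between strata, and arithmetic. Consequently, a class of theories defined by a hereditary condition on its conflicts has a stratified metaprogram exactly when the condition excludes some matching. For classes that exclude a ladder, the same criterion holds when the condition also covers priorities between rules with the same head.

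## 1 Introduction

Many Datalog systems implement stratified negation, and few implement the well-founded semantics. This gap shapes Maher's (2021) treatment of the scalable defeasible logic $DL(\partial_{||})$ (Maher et al. 2020). He defines the logic by a metaprogram and specializes it to a given theory. Under individual defeat, where one rule must override all opposition, the metaprogram is stratified. Under team defeat, where different opponents may be overridden by different rules, it recurses through negation.

Maher also argues that metaprograms should serve as the definitions of defeasible logics. A metaprogram is, moreover, what we must execute when rules and priorities are themselves data. It is therefore natural to ask: *which patterns of priority force a metaprogram for team defeat to be unstratified?*

One might expect the size of teams to be the obstacle, but it is not. The obstacle is the pattern in the standard platypus example of team defeat: pairs of rules $t_i>s_i$ with no other priority among them. Let $\mu$ be the largest number of such pairs within one conflict. We consider propositional theories and function-free programs that have no order on the names of rules and literals, and we prove the following.

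* The theories with $\mu\le k$ have a safe metaprogram with three strata and at most $k+3$ variables per clause. It is sound on all theories.
* They have no stratified metaprogram with fewer than $k$ variables per clause, even if aggregates are allowed between strata.
* Hence, for a class of theories defined by a hereditary condition on conflicts, either three strata suffice or no number of strata does.

The assumption about order is necessary, since a program that can order the opposing rules can visit them one at a time. We therefore also study how much order can be extracted from priorities between rules with the same head, which do not affect conclusions. There our classification is partial.

Sections 2 and 3 fix the programs and the logic. Section 4 presents the new metaprogram and discusses earlier work, and Section 5 proves it correct. Section 6 contains the lower bound and the classification. Section 7 treats priorities between rules with the same head.

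## 2 Logic Programming

### 2.1 Stratified Programs

A *database* is a finite relational structure. Clauses contain no function symbols or constants, may use $=$ and $\ne$, and have variables ranging over the elements of the database. A clause is *safe* if each of its variables occurs in a positive body atom.

A *stratified program* is a finite sequence of finite sets of clauses, its *strata*. Each stratum defines new predicates, and negates only predicates of the database or of earlier strata. The strata are evaluated in turn by taking least models (Apt et al. 1988). The *width* of a program is the largest number of variables in a clause. Any first-order formula over predicates already computed can be computed by further strata.

### 2.2 Aggregates

Our lower bound holds for a larger language. An *aggregate program of width $w$* is a finite sequence of strata of the following two kinds.

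* A *clause stratum* is as above, with at most $w$ variables per clause, but it may have infinitely many clauses and predicates.
* An *aggregate stratum* defines any number of predicates. Each such predicate $P(\vec x)$ is given by a family of conjunctions of literals $\varphi_i(\vec x,\vec y_i)$, $i\in I$, over earlier predicates, with $|\vec x|+|\vec y_i|\le w$. The truth of $P(\vec a)$ is an arbitrary fixed function of the numbers $|\{\vec b:\varphi_i(\vec a,\vec b)\}|$, $i\in I$.

Infinitely many predicates are allowed so that numeric arguments and auxiliary constants can be absorbed into predicate names. The definition thus covers arithmetic, `count`, `sum`, `min` and `max`, provided that recursion does not pass through negation or aggregation, and that database elements are compared only for equality. All computed predicates are invariant under isomorphisms of the database.

## 3 The Defeasible Logic $DL(\partial_{||})$

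A *theory* $D=(F,R,>)$ consists of a finite set of facts, a finite set of labelled rules, and an acyclic superiority relation on the rules. All theories here are propositional. A rule $r$ has a body $A(r)$ and a head, and it is strict, defeasible or a defeater. We write ${\sim}q$ for the complement of the literal $q$, $R[q]$ for the rules with head $q$, and $R_{sd}[q]$ for those among them that are not defeaters.

We state the inference rules of Maher et al. (2020) as closure conditions. $P_\Delta$ is the least set of literals that contains $F$ and is closed under the strict rules. $P_\lambda$ is the least superset of $P_\Delta$ that contains $q$ whenever ${\sim}q\notin P_\Delta$ and $A(r)\subseteq P_\lambda$ for some $r\in R_{sd}[q]$.

A *threat* to $q$ is a rule $s\in R[{\sim}q]$ with $A(s)\subseteq P_\lambda$. For a set $Z$ of literals, a rule $t$ is *$Z$-ready* for $q$ if $t\in R_{sd}[q]$ and $A(t)\subseteq Z$. The set $P_{\partial}$ of $+\partial_{||}$ consequences is the least $Z\supseteq P_\Delta$ that contains every $q$ such that

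* **(a)** ${\sim}q\notin P_\Delta$;
* **(b)** some rule is $Z$-ready for $q$; and
* **(c)** every threat to $q$ is inferior to a rule that is $Z$-ready for $q$.

The *conflict graph* of an atom $p$ has vertex set $R[p]\cup R[\neg p]$. It has an edge $r\to s$ when $r>s$ and the heads of $r$ and $s$ are complementary.

The *$n$-matching* is the digraph consisting of $n$ disjoint edges. A digraph *contains* another if it has it as an induced subgraph, up to isomorphism. A class of digraphs is *hereditary* if it includes every digraph contained in one of its members. We write $\mu(G)$ for the largest $n$ such that $G$ contains the $n$-matching, and $\mu(D)$ for the maximum of $\mu$ over the conflict graphs of $D$.

**Example 1.** The platypus theory (Antoniou et al. 2001; Maher 2021) has rules $r_1,r_2$ for *mammal* and $r_3,r_4$ for $\neg$*mammal*, with $r_1>r_3$ and $r_2>r_4$. This conflict graph is the 2-matching.

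Now suppose that the rules of a theory have numeric ranks, and that $r>s$ means that $r$ has the higher rank. Then $\mu\le2$, however many rules there are. Indeed, among three edges, two have sources with the same head, and a source of maximal rank among these two is superior to both targets.

**Example 2.** Take rules $t_1,\dots,t_n$ for $p$ and threats $s_1,\dots,s_n$ to $p$. Let $t_i>s_i$ for all $i$, and $s_i>t_j$ for $i<j$. Only $t_i$ overrides $s_i$, so a team for $p$ needs all $n$ rules.

Nevertheless $\mu=1$. The rules $s_i$ and $t_j$ are adjacent exactly when $i\le j$. So, given edges $\{s_i,t_j\}$ and $\{s_{i'},t_{j'}\}$ with $i\le i'$, the rules $s_i$ and $t_{j'}$ are adjacent.

## 4 A Stratified Metaprogram

We use Maher's representation of a theory, with its lists flattened into relations. The elements of the database for $D$ are the literals over the atoms of $D$, the rule labels, and list cells. A rule with $m$ body literals has $m+1$ cells of its own. The relations are:

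* `fact(q)`, `neg(q,∼q)` and `sup(r,s)`;
* `strict(r,q,l)`, `defeasible(r,q,l)` and `defeater(r,q,l)`, where $q$ is the head of $r$ and $l$ is its first cell;
* `cons(l,a,l')`, when cell $l$ holds the literal $a$ and is followed by $l'$, and `nil(l)` for a last cell.

A program is an *interpreter* for a class of theories if, on the database of any theory in the class, it derives `defeasibly(q)` exactly for $q\in P_\partial$.

Fix $k\ge1$. The program $\mathcal M_k$ is as follows. For each predicate `d` among `definitely`, `lambda` and `defeasibly`, the stratum of `d` contains

```
loop_d(L) :- nil(L).
loop_d(L) :- cons(L,A,L'), d(A), loop_d(L').
```

The first stratum computes $P_\Delta$ and reachability in the conflict graphs.

```
sd(R,Q,L)     :- strict(R,Q,L).
sd(R,Q,L)     :- defeasible(R,Q,L).
rule(R,Q,L)   :- sd(R,Q,L).
rule(R,Q,L)   :- defeater(R,Q,L).
head(R,Q)     :- rule(R,Q,L).
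definitely(Q) :- fact(Q).
definitely(Q) :- strict(R,Q,L), loop_definitely(L).
beats(T,S)    :- sup(T,S), head(T,Q), neg(Q,Q'), head(S,Q').
above(T,S)    :- beats(T,S).
above(Q,S)    :- neg(Q,Q'), head(S,Q').
above(X,Z)    :- deep(X,Z).
deep(X,Z)     :- above(X,Y), above(Y,Z).
node(Q,Q)     :- neg(Q,Q').
node(Q,X)     :- neg(Q,Q'), above(Q,X).
```

In the remaining strata, a clause mentioning $i$ is present for each $0\le i\le k$, and the literals in braces are repeated for $j=1,\dots,i$. The second stratum is

```
lambda(Q)   :- definitely(Q).
lambda(Q)   :- neg(Q,Q'), not definitely(Q'), sd(R,Q,L), loop_lambda(L).
threat(S,Q) :- neg(Q,Q'), rule(S,Q',L), loop_lambda(L).

escapes_i(Q,X,T1,...,Ti) :- threat(S,Q), above(X,S), not deep(X,S),
                            {head(Tj,Q), not beats(Tj,S)}.
misses_i(X,Y1,...,Yi)    :- deep(X,Z), {above(X,Yj), not above(Yj,Z)}.
```

and the third is

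```
c1  ready(T,Q)    :- sd(T,Q,L), loop_defeasibly(L).
c2  front(Q,X)    :- node(Q,X), {ready(Tj,Q)},
                     not escapes_i(Q,X,T1,...,Ti).
c3  clear(Q,X)    :- front(Q,X), {above(X,Yj), clear(Q,Yj)},
                     not misses_i(X,Y1,...,Yi).
c4  defeasibly(Q) :- definitely(Q).
c5  defeasibly(Q) :- neg(Q,Q'), not definitely(Q'), ready(R,Q), clear(Q,Q).
```

Informally, `clear(q,x)` says that all threats to $q$ below $x$ are overridden. Clause c2 deals with the topmost of these threats using at most $k$ rules. Clause c3 deals with the rest using at most $k$ recursive calls. Inspection of the clauses gives the following.

**Proposition 3.** *$\mathcal M_k$ is safe, has three strata, and has width $k+3$.*

Metaprograms for defeasible logics were developed by Maher and Governatori (1999) and Antoniou et al. (2006). Our clauses for `definitely` and `lambda` are those of Maher (2021). The expressiveness of team defeat was studied by Antoniou et al. (2000). Maher (2012) showed that individual defeat can simulate it in $DL(\partial)$ and $DL(\delta)$. His transformation lists all the opponents of a literal in the body of a new rule. In our representation that amounts to choosing an order on them, which an interpreter cannot do.

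The closest negative result is that of Dahlhaus (1987) and Kolaitis (1991), who separated stratified programs from fixpoint logic; Kolaitis used game trees. Encoding those trees as theories shows that no stratified program interprets all theories. Section 6 refines this approach to handle aggregates and to obtain a nearly exact bound on width. Other limits of stratified aggregation were studied by Mumick and Shmueli (1995).

Finally, the connection between minimal covers and matchings, and the Ramsey argument in Section 7, are standard. Both appear, in complemented form, in Fabiański et al. (2018).

## 5 Correctness of the Metaprogram

For a vertex $x$ of an acyclic digraph, let ${\downarrow}x$ be the set of vertices reachable from $x$ by a non-empty path. For a set $X$, let ${\downarrow}X=\bigcup_{x\in X}{\downarrow}x$. We call $X$ an *antichain* if $X\cap{\downarrow}X=\emptyset$.

The first lemma justifies clause c3, and the second justifies c2.

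**Lemma 4.** *Let $G$ be a finite acyclic digraph with $\mu(G)\le k$. Every set $X$ of vertices has a subset $Y$ with $|Y|\le k$ and ${\downarrow}Y={\downarrow}X$.*

*Proof.* Let $Y=\{y_1,\dots,y_n\}\subseteq X$ be minimal with ${\downarrow}Y={\downarrow}X$. By minimality, each ${\downarrow}y_i$ has an element $u_i$ that lies in no other ${\downarrow}y_j$. Let $y_i\to z_i$ be the first edge of a path from $y_i$ to $u_i$. Write $a\succeq b$ if $a=b$ or $b\in{\downarrow}a$.

For $i\ne j$ we cannot have $y_j\succeq z_i$. If $z_i\in{\downarrow}y_j$ then $u_i\in{\downarrow}y_j$, and if $z_i=y_j$ then $u_j\in{\downarrow}y_i$.

Suppose that $i\neq j$ and that some $a\in\{y_j,z_j\}$ equals, or has an edge to, some $b\in\{y_i,z_i\}$. Then $y_j\succeq a\succeq b\succeq z_i$, which we have just excluded. So the edges $y_i\to z_i$ form an induced $n$-matching, and $n\le k$. ∎

**Lemma 5.** *Let $\mu(D)\le k$, let $T\subseteq R[q]$, and let $S\subseteq R[{\sim}q]$ be an antichain of the conflict graph. If every member of $S$ is inferior to a member of $T$, then at most $k$ members of $T$ suffice for this.*

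*Proof.* Let $\{t_1,\dots,t_n\}\subseteq T$ be a minimal sufficient set. There are $s_1,\dots,s_n\in S$ with $t_i>s_j$ exactly when $i=j$. The conflict graph has no edge between rules with the same head. An edge $s_j\to t_i$ would give $s_i\in{\downarrow}s_j$, which is impossible in an antichain. So the edges $t_i\to s_i$ form an induced $n$-matching, and $n\le k$. ∎

**Theorem 6.** *Let $Z$ be the set of literals $q$ for which $\mathcal M_k$ derives `defeasibly(q)` from the database of a theory $D$. Then $Z\subseteq P_\partial$. If $\mu(D)\le k$, then $Z=P_\partial$.*

*Proof.* The atom `loop_d(l)` holds exactly when all literals from cell $l$ onwards satisfy `d`. So the clauses for `definitely`, `lambda` and `threat` restate the definitions of $P_\Delta$, $P_\lambda$ and threats.

For a rule $x$, take ${\downarrow}x$ in its conflict graph. For a literal $q$, put ${\downarrow}q=R[{\sim}q]\cup{\downarrow}R[{\sim}q]$. Then `above(x,y)` means $y\in{\downarrow}x$, and `deep(x,y)` means $y\in{\downarrow}{\downarrow}x$. The set
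$$\mathit{top}(x)={\downarrow}x\setminus{\downarrow}{\downarrow}x$$
is an antichain.

For $t_1,\dots,t_i\in R[q]$, the atom `escapes_i(q,x,t1,…,ti)` is false exactly when every threat to $q$ in $\mathit{top}(x)$ is inferior to some $t_j$. For $y_1,\dots,y_i\in{\downarrow}x$, the atom `misses_i(x,y1,…,yi)` is false exactly when $\bigcup_j{\downarrow}y_j={\downarrow}{\downarrow}x$.

*Soundness.* Interpret `defeasibly` as $P_\partial$, and interpret `loop_defeasibly` and `ready` accordingly. Let `front(q,x)` mean that every threat to $q$ in $\mathit{top}(x)$ is inferior to a rule that is $P_\partial$-ready for $q$. Let `clear(q,x)` mean the same for ${\downarrow}x$.

By the previous paragraph, this interpretation satisfies c2 and c3. It satisfies c5 because ${\downarrow}q$ contains all threats to $q$, and the other clauses are immediate. So it contains the least model of the third stratum, and $Z\subseteq P_\partial$.

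*Completeness.* Let $\mu(D)\le k$. By c4, $P_\Delta\subseteq Z$. Suppose that $q$ satisfies (a)–(c) for $Z$. We derive `clear(q,x)` for every $x\in\{q\}\cup{\downarrow}q$, by induction on $|{\downarrow}x|$.

Apply Lemma 5 to the threats to $q$ in $\mathit{top}(x)$ and the rules that are $Z$-ready for $q$. Then c2 gives `front(q,x)`. Next apply Lemma 4 to $X={\downarrow}x$. This gives $y_1,\dots,y_i\in{\downarrow}x$ with $i\le k$ and $\bigcup_j{\downarrow}y_j={\downarrow}{\downarrow}x$. Each $y_j$ lies in ${\downarrow}q$, and ${\downarrow}y_j\subseteq{\downarrow}x\setminus\{y_j\}$. So `clear(q,yj)` holds by induction, and c3 gives `clear(q,x)`.

In particular `clear(q,q)` holds, and c5 gives $q\in Z$. Thus $Z$ satisfies the closure conditions defining $P_\partial$, and $P_\partial\subseteq Z$. ∎

## 6 Limits of Stratification

We now show that the number of variables in $\mathcal M_k$ is almost optimal. The proof combines an extension argument in the style of existential pebble games (Kolaitis and Vardi 1995) with a parity construction in the style of Cai et al. (1992).

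### 6.1 The Theories

Fix $w\ge1$ and put $n=w+1$. We define two 0/1 matrices with $n$ columns. The matrix $G^1$ has one row for each vector with an even number of zeros, and $G^0$ has one for each vector with an odd number. To both we add $w$ copies of every vector other than $(1,\dots,1)$. The matrices have the same number $N$ of rows, and satisfy the following.

* **(G1)** $G^1$ has an all-ones row, and $G^0$ does not.
* **(G2)** For each column $l$, some permutation of the rows makes the matrices agree outside column $l$.
* **(G3)** For $1\le z\le n$, each matrix has at least $w$ rows with exactly $z$ zeros.

For (G2), pair the even and odd vectors by flipping entry $l$, and pair each added row with its counterpart.

A *block of height 0* is a single atom, its *root*. A *block of height $j+1$* consists of a root $p$ and $N$ *rows*. Row $i$ consists of an atom $a_i$, the rule $a_i\Rightarrow p$, and $n$ *slots*. Slot $(i,l)$ consists of a fresh block of height $j$, with root $p_{il}$, together with
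$$t_{il}:\ p_{il}\Rightarrow a_i,\qquad s_{il}:\ {}\Rightarrow\neg a_i,\qquad t_{il}>s_{il}.$$
In the database, a negative literal belongs to the same blocks, rows and slots as its atom, and a cell belongs to the same ones as its rule.

Every conflict graph here is an $n$-matching or has no edges. Only roots of height 0 will be facts. Each $s_{il}$ is a threat, so $a_i\in P_\partial$ exactly when $p_{il}\in P_\partial$ for all $l$. Also $p\in P_\partial$ exactly when $a_i\in P_\partial$ for some $i$.

For $b\in\{0,1\}$, a block of height 0 is *$b$-filled* if its root is a fact exactly when $b=1$. A higher block is $b$-filled if the block in each slot $(i,l)$ is $G^b(i,l)$-filled. By (G1) and induction, the root of a $b$-filled block lies in $P_\partial$ exactly when $b=1$.

### 6.2 Locality

Fix an aggregate program of width $w$ with $d$ strata, and a block $B$ of height $d+1$. For $j\le d$, let $V_j$ be the set of blocks of height $j$ within $B$. For $x:V_j\to\{0,1\}$, let $D_x$ be the database in which each $v\in V_j$ is $x(v)$-filled. These databases differ only in the relation `fact`.

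A predicate is *$j$-local* if, for every tuple $\vec a$, its truth value at $\vec a$ in $D_x$ depends only on the values $x(v)$ for those $v\in V_j$ that contain an element of $\vec a$. Equality and the database predicates are 0-local. For $j<d$, a $j$-local predicate is also $(j+1)$-local, because the filling of a block determines the fillings of its sub-blocks.

**Lemma 7.** *Let $j<d$. If all predicates preceding a stratum are $j$-local, then the predicates defined in that stratum are $(j+1)$-local.*

*Proof.* Take two assignments on $V_{j+1}$ that differ only at one block $u$. Let $x$ and $x'$ be the assignments they induce on $V_j$, in either order. Then $x$ and $x'$ agree outside $u$. On the slots of $u$, one is given by $G^0$ and the other by $G^1$. It suffices to show that each new predicate has the same value in $D_x$ and $D_{x'}$ at every tuple lying outside $u$.

A *move* $\gamma$ permutes the rows of $u$ and, separately within each row, permutes the slots. It carries the elements of each row and slot to the corresponding elements of the image, and fixes all other elements. It is an isomorphism from $D_x$ to $D_{\gamma x}$, where $(\gamma x)(\gamma v)=x(v)$.

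We say that $\gamma$ *respects* a set $E$ of elements if $x'(\gamma v)=x(v)$ for every $v\in V_j$ that meets $E$. In that case, for every earlier predicate $Q$ and every tuple $\vec e$ from $E$,
$$D_x\models Q(\vec e)\iff D_{\gamma x}\models Q(\gamma\vec e)\iff D_{x'}\models Q(\gamma\vec e).\tag{1}$$
The first equivalence is invariance under isomorphism, and the second is $j$-locality.

*Aggregate strata.* Let $\vec a$ lie outside $u$, and let $\varphi(\vec x,\vec y)$ be one of the counted conjunctions. Classify the tuples $\vec b$ of length $|\vec y|$ by the set $L$ of columns $l$ such that $\vec b$ meets some slot $(i,l)$ of $u$.

Fix a class. Since $|L|\le w<n$, some column lies outside $L$. For that column, (G2) provides a move $\gamma$ that only permutes rows and that respects the elements of $\vec a\vec b$, for every $\vec b$ in the class. This move fixes $\vec a$ and permutes the class. By (1), the class contains equally many solutions of $\varphi(\vec a,\vec y)$ in $D_x$ and in $D_{x'}$. Summing over the classes, we see that all the counts agree.

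*Clause strata.* Call a move $\gamma$ *good* for $E$ if

1. each slot of $u$ that meets $E$ is sent to a slot whose bit under $x'$ equals its own bit under $x$; and
2. each row of $u$ that meets $E$, and has $z$ zeros under $x$, is sent to a row with $\max(z,1)$ zeros under $x'$.

A move that is good for $E$ respects $E$, and it is good for every subset of $E$.

Suppose that $\gamma$ is good for $E$, that $E\subseteq E'$, and that $|E'|\le w$. We construct a move that is good for $E'$ and agrees with $\gamma$ on $E$. Keep the images of the rows and slots that meet $E$. At most $w$ rows meet $E'$, so by (G3) those that are new can be given distinct unused images satisfying condition 2.

Now consider a row meeting $E'$. If it has $z\ge1$ zeros, then it has as many zeros and as many ones as its image. If $z=0$, then its image has $n-1=w$ ones, and at most $w$ of its slots meet $E'$. In both cases the map on slots extends injectively so as to satisfy condition 1. We complete the resulting map to a move arbitrarily.

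We claim that if $P(\vec a)$ is derived by the stratum in $D_x$, and $\gamma$ is good for the elements of $\vec a$, then $P(\gamma\vec a)$ is derived in $D_{x'}$. The proof is by induction on the derivation. Its last clause instance involves a set $E'$ of at most $w$ elements, including those of $\vec a$. Choose $\gamma'$ good for $E'$ with $\gamma'\vec a=\gamma\vec a$, and apply $\gamma'$ to the instance. The literals over earlier predicates hold in $D_{x'}$ by (1). The other body literals are positive, and they hold by induction. This proves the claim.

If $\vec a$ lies outside $u$, then the identity is good for it. So $P(\vec a)$ passes from $D_x$ to $D_{x'}$. Exchanging $x$ and $x'$ gives the converse. ∎

**Theorem 8.** *Let $w\ge1$. No aggregate program of width $w$ is an interpreter for the class of theories in which every conflict graph is a $(w+1)$-matching or has no edges.*

*Proof.* By Lemma 7 and induction on the strata, `defeasibly` is $d$-local. The root of $B$ lies in no block of height $d$. So the program gives the same answer for it when all blocks in $V_d$ are 1-filled as when all are 0-filled. But the root lies in $P_\partial$ in the first case and not in the second. ∎

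The theories used in this proof have no recursion, no strict rules and no defeaters, and each rule has at most one body literal.

### 6.3 The Classification

**Theorem 9.**

1. *For $k\ge1$, the least width of an interpreter for the theories with $\mu\le k$ lies between $k$ and $k+3$. This holds both for stratified programs and for aggregate programs.*
2. *Let $\mathcal C$ be a hereditary class of digraphs, and let $\mathcal D$ be the class of all propositional theories whose conflict graphs lie in $\mathcal C$. The following are equivalent:*
   * *(i) some aggregate program is an interpreter for $\mathcal D$;*
   * *(ii) some safe stratified program with three strata is an interpreter for $\mathcal D$;*
   * *(iii) $\mathcal C$ omits the $n$-matching for some $n\geq 1$.*

*Proof.* 1. The upper bound follows from Proposition 3 and Theorem 6. The lower bound is trivial for $k=1$, and otherwise it is Theorem 8 with $w=k-1$.

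2. If (iii) holds, then $\mu(D)<n$ for every $D\in\mathcal D$, so $\mathcal M_n$ establishes (ii). Clearly (ii) implies (i). If (iii) fails, then $\mathcal C$ includes all matchings and, being hereditary, all edgeless digraphs. Then (i) fails by Theorem 8. ∎

Two consequences are worth noting. First, there is no best sound stratified approximation to the metaprogram. A sound program of width $w$ always misses a conclusion that $\mathcal M_{w+1}$ finds.

Second, adding priorities can make stratification possible. The priorities $s_i>t_j$ in Example 2 play no part in a proof of $p$. With them, $\mathcal M_1$ handles conflicts of every size. Without them, those conflicts are arbitrary matchings.

## 7 Priorities Between Allied Rules

A priority between two rules with the same head has no effect on conclusions, and conflict graphs omit it. An interpreter might nevertheless use such priorities as a substitute for an order. We therefore define the *full conflict graph* of $p$ to be the restriction of $>$ to $R[p]\cup R[\neg p]$.

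Lemma 4 applies to full conflict graphs, but Lemma 5 does not. For example, take a matching $t_i>s_i$ and order the $t_i$ linearly. The full graph contains no 2-matching, yet all the $t_i$ are needed to override the antichain of the $s_i$. A different interpreter is required.

The *$h$-ladder* has vertices $t_1,\dots,t_h,s_1,\dots,s_h$, and its edges are exactly the $t_i\to s_j$ with $i\le j$. The *height* $ht(x)$ of a rule is the length of a longest path from $x$ in its full conflict graph. There is no edge between rules of equal height.

**Lemma 10.** *For each $k\geq 1$, some stratified program computes the relation $ht(x)\le ht(y)$ on all theories whose full conflict graphs contain no $(k+1)$-matching.*

*Proof.* Define `above`, `deep` and `misses_k` as before, but for rules only and using full conflict graphs. Add the clauses

```
inner(X) :- above(X,Z).
le(X,Y)  :- head(X,Q), head(Y,Q'), not inner(X).
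le(X,Y)  :- above(Y,Y'), {above(X,Xj), le(Xj,Y')},
            not misses_k(X,X1,...,Xk).
```

where $j=1,\dots,k$.

Let $ht(x)\ge1$. By Lemma 4, padding the list if necessary, there are $x_1,\dots,x_k\in{\downarrow}x$ with $\bigcup_j{\downarrow}x_j={\downarrow}{\downarrow}x$. For any such list,
$$ht(x)=1+\max_j ht(x_j).$$
This is clear when $ht(x)=1$. Otherwise ${\downarrow}{\downarrow}x$ has a vertex of height $ht(x)-2$, and that vertex lies below some $x_j$.

Soundness of `le` now follows by induction on derivations. Completeness follows by induction on $ht(x)$, choosing $y'\in{\downarrow}y$ of height $ht(y)-1$. ∎

**Theorem 11.** *For all $k,h\ge1$, some stratified program is an interpreter for the theories whose full conflict graphs contain neither the $(k+1)$-matching nor the $h$-ladder.*

*Proof.* We describe a program that marks sets of threats as overridden, and then show that it marks enough of them.

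*The program.* Compute `definitely`, `lambda`, `threat` and `le` as above. Below we specify finitely many first-order formulas $\varphi(s;q,\vec z)$ over these predicates and the database. For a given $q$ they define a family of sets of threats to $q$, which we call *listed*. For each formula, a predicate `done`$_\varphi(q,\vec z)$ records that the corresponding set is *done*. Its clauses say that a listed set $X$ is done if

* **(D1)** $X$ is empty, or all its members are inferior to one rule $t$ with `ready(t,q)`; or
* **(D2)** $X\subseteq Y\cup Y'$, where $Y$ and $Y'$ are listed sets that are done.

The emptiness and inclusion tests are first-order and independent of `defeasibly`, so they are computed in lower strata. The last stratum consists of the clauses for (D1) and (D2), those for `loop_defeasibly`, and c1, c4 and c5. In c5, `clear(Q,Q)` is replaced by the statement that the set of all threats is done.

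This program is stratified. Every member of a done set is inferior to a ready rule, so the program is sound. For completeness, as in Theorem 6, we fix $q$ and assume that every threat to $q$ is inferior to a ready rule. We must show that the set of all threats is done.

*The listed sets.* By Ramsey's theorem, choose $c\ge1$ so that every 2-colouring of the pairs from a set of size $c+1$ has a monochromatic subset of size $\max(k+1,h)$.

Let $S$ be the set of threats to $q$ of one given height. Let $N(x)$ be the set of rules with an edge to $x$ in the full conflict graph. For a tuple $\vec v$, let $N(\vec v)=\bigcup_l N(v_l)$, and define
$$[\vec v]=\{x\in S: N(x)\subseteq N(\vec v)\},\qquad \pi(x/\vec v)=\{ht(t):t\in N(x)\setminus N(\vec v)\}.$$
We order finite sets of heights by putting $\pi<\pi'$ when the least element of their symmetric difference lies in $\pi'$. This is a linear order. Using `le`, the relation $\pi(x/\vec v)\le\pi(y/\vec v)$ is first-order.

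A *base set* is either $S$, or a set $[\vec u]\setminus\{x:t>x\}$ where $\vec u\in S^c$ and $t$ is a rule. For a base set $C$ and a tuple $\vec v\in C^i$ with $0\le i\le c$, put
$$C(\vec v)=\{x\in C:\ \pi(x/v_1\dots v_{l-1})=\pi(v_l/v_1\dots v_{l-1})\text{ for }1\le l\le i\}.$$
For the empty tuple, this is $C$ itself. The listed sets are:

* the set of all threats, and the sets of threats up to a given height;
* the sets $\{x\in S:t>x\}$, and the sets $[\vec u]$ with $\vec u\in S^c$;
* the sets $C(\vec v)$, and their initial segments $\{x\in C(\vec v):\pi(x/\vec v)\le\pi(y/\vec v)\}$ with $y\in C$.

A height is specified by a rule of that height. So finitely many formulas define all these sets.

*Claim A. If $C$ is a base set and $\vec v\in C^c$, then $C(\vec v)\subseteq[\vec v]$.*

Suppose that $x\in C(\vec v)$ and $t\in N(x)\setminus N(\vec v)$. For each $l\le c$, the height of $t$ lies in $\pi(x/v_1\dots v_{l-1})$, and hence in $\pi(v_l/v_1\dots v_{l-1})$. So there is a rule $t_l\in N(v_l)\setminus N(v_1\dots v_{l-1})$ with the same height as $t$. Put $t_{c+1}=t$ and $v_{c+1}=x$.

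Then $t_l\to v_l$ for all $l$, and there is no edge $t_l\to v_m$ with $m<l$. It follows that the $t_l$ are distinct, and so are the $v_l$. The $t_l$ share one height and the $v_l$ share a smaller one. So every edge among these vertices leads from some $t_l$ to some $v_m$.

Colour each pair $m<l$ according to whether $t_m\to v_l$. A monochromatic set of size $\max(k+1,h)$ yields an induced $(k+1)$-matching or an induced $h$-ladder. This contradiction proves the claim.

*Claim B. If $C$ is a base set and $[\vec v]$ is done for every $\vec v\in C^c$, then $C$ is done.*

We show that every $C(\vec v)$ is done, by downward induction on $|\vec v|$. For $|\vec v|=c$, use Claim A and (D2).

Let $|\vec v|<c$. If $C(\vec v)$ is empty, use (D1). Otherwise the value of $\pi(\cdot/\vec v)$ partitions $C(\vec v)$ into sets $C(\vec v\,y)$ with $y\in C(\vec v)$, and these are done by induction. Take them in increasing order of that value. Each partial union is a listed initial segment, so repeated use of (D2) shows that $C(\vec v)$ is done.

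*Claim C. For every $\vec u\in S^c$, the set $[\vec u]$ is done.*

We use induction on $|N(\vec u)|$. Choose a ready rule $t>u_1$, so that $t\in N(\vec u)$, and let $C=[\vec u]\setminus\{x:t>x\}$. Every $\vec v\in C^c$ satisfies $N(\vec v)\subseteq N(\vec u)\setminus\{t\}$, so $[\vec v]$ is done by induction. By Claim B, $C$ is done. By (D1), so is $\{x\in S:t>x\}$. Hence $[\vec u]$ is done by (D2).

Claims B and C show that $S$ is done, for each height. Taking the heights in increasing order and using (D2), we find that the set of all threats is done. If there are no threats, (D1) applies directly. ∎

**Corollary 12.** *Let $\mathcal C$ be a hereditary class of digraphs that omits some ladder. The theories whose full conflict graphs lie in $\mathcal C$ have a stratified interpreter if and only if $\mathcal C$ omits some matching. The same holds for aggregate programs.*

*Proof.* Sufficiency is Theorem 11. The theories in the proof of Theorem 8 have no priorities between rules with the same head, so necessity follows as in Theorem 9. ∎

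## 8 Conclusions

We have determined which hereditary conditions on conflict graphs allow $DL(\partial_{||})$, on propositional theories stored without an order, to be executed by a stratified metaprogram. Large induced matchings are the only obstruction. A bound $k$ on their size gives an interpreter with three strata, and it fixes the necessary number of variables to within an additive 3. Without such a bound, neither further strata nor stratified aggregates help.

For conditions that also constrain priorities between rules with the same head, our classification is incomplete. Excluding a matching is still necessary, and we have shown that it is sufficient when a ladder is also excluded. We do not know whether the assumption about ladders can be removed.
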